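\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\CondG}{\operatorname{CondG}}

\begin{document}
\title{How much can a convex constraint enlarge\\ the convergence ball of Newton's method?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Newton conditional gradient method of Gon\c calves and Melo for constrained nonlinear systems under a majorant condition. We prove convergence on a ball whose radius depends on the projection tolerance $\theta<1$ and on the angle $\phi$ under which the constraint set is seen from the solution. When the derivative of the majorant is convex and has a zero, periodic examples show that this radius is optimal in two settings: for exact projections, on each convex cone with $\phi>0$; and for every $\theta$, in the worst case over sets and over all points accepted by the stopping test, if $\phi\ge\pi/2$. Under a radial Lipschitz condition with constant $K$ and with exact projections, the classical radius $2/(3K)$ becomes about $0.776/K$ at the corner of a box. In the same setting, the sharp bound on the diameter of the constraint set for convergence from every feasible point is about $0.862/K$. Under the same condition, the optimal radius with the conditional gradient procedure itself is asymptotic to $2(1-\theta)/K$ as $\theta\to1$, which is $\sqrt5$ times what its stopping test alone guarantees.
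\end{abstract}

\noindent{\bf Keywords:} constrained nonlinear systems; Newton method; conditional gradient method; majorant condition; optimal convergence radius.

\section{Introduction}\label{sec:int}

This paper concerns the constrained system
\begin{equation}\label{eq:p}
F(x)=0,\qquad x\in C,
\end{equation}
in which $C$ is a compact convex subset of an open set $\Omega\subset\R^n$ and $F:\Omega\to\R^n$ is of class $C^1$. The Newton conditional gradient (Newton-CondG) method of Gon\c calves and Melo \cite{GM} takes a Newton step and then projects it approximately onto $C$, with relative tolerance at most $\theta$, by Frank--Wolfe iterations. A convergence radius is obtained in \cite{GM} for $\theta<1/2$ under a majorant condition. For the radial Lipschitz condition \eqref{eq:lip} with constant $K$, it equals
\[
\frac{2(1-\sqrt{2\theta})}{(3-\sqrt{2\theta})K}.
\]
The analysis was extended to inexact Newton-like steps in \cite{GO}, and to general feasible inexact projections in \cite{OF,OFS}. Larger balls are obtained in \cite{Arg} by computing the Lipschitz constants on smaller regions.

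At $\theta=0$ the above radius is $2/(3K)$, the optimal radius of the unconstrained Newton method \cite{Rh,TW}; see \cite{F09,F11,Wang} for general majorants. One might conclude that only the dependence on $\theta$ can be improved. However, the classical proof of optimality uses a cycle between two points on opposite sides of the solution, and a constraint may forbid such a cycle. To our knowledge, the resulting gain has not been quantified before.

We determine this gain in terms of the \emph{aperture} $\phi$ of $C$, which is the supremum of the angles between feasible directions at the solution. For every majorant and every $\theta<1$ we prove convergence within an explicit radius $\rho(\theta,\phi)$, defined by a maximization in the plane (Theorem~\ref{th:conv}). Our main results describe how far one can go. In (i)--(iii), the derivative of the majorant is assumed to be convex and to have a zero, as in the Lipschitz case.
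\begin{itemize}
\item[(i)] For exact projections, $\rho(0,\phi)$ is the optimal radius on \emph{each} closed convex cone of aperture $\phi>0$ with vertex at the solution, truncated far enough from the vertex. On a triangle, the same example defeats Newton-CondG for every choice of tolerances (Theorem~\ref{th:cone}).
\item[(ii)] Wherever the solution lies in $C$, the method with small tolerances converges from every feasible point if $\operatorname{diam}C<\rho(0,\pi/3)$ and the majorant condition holds on a ball of that radius. An equilateral triangle shows that this constant is sharp (Theorems~\ref{th:conv} and~\ref{th:cone}).
\item[(iii)] If any point passing the stopping test may be the next iterate, then $\rho(\theta,\phi)$ is optimal over the sets of aperture at most $\phi$, for all $\theta<1$ and $\phi\ge\pi/2$ (Theorem~\ref{th:test}). With $\phi=\pi$, this is the exact limit of any analysis which, like that of \cite{GM}, uses only this test.
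\item[(iv)] The Frank--Wolfe iterations do better than their stopping test. Under \eqref{eq:lip}, the optimal radius of Newton-CondG itself is asymptotic to $\sqrt5\,\rho(\theta,\pi)$ as $\theta\to1$ (Theorem~\ref{th:fw} and Corollary~\ref{cor:sep}).
\end{itemize}
Two tools are behind (i)--(iii). The first is an inequality that restricts the direction of the Newton error as well as its length. The second is a construction of smooth maps with prescribed Newton steps on two rays. It takes the place of the odd scalar function in the classical examples, from which we borrow the idea of a symmetric cycle of period two.

Section~\ref{sec:pre} introduces $\rho(\theta,\phi)$, and Section~\ref{sec:conv} proves convergence. The examples are built in Section~\ref{sec:opt}. Section~\ref{sec:lip} treats the radial Lipschitz condition and proves (iv).

\vspace{2mm}
\noindent{\bf Notation and basic assumptions:}
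We fix $x_*\in C$ with $F(x_*)=0$ and $F'(x_*)$ nonsingular. Vector norms are Euclidean, matrix norms are the induced ones, and $B(a,r)$ is an open ball. The angle between nonzero vectors is $\angle(a,b)\in[0,\pi]$. We identify $\R^2$ with $\mathbb C$, so that $\ip ab=\operatorname{Re}(a\bar b)$. The method and the hypotheses are invariant under translations and under replacing $F$ by $F'(x_*)^{-1}F$. Hence \emph{in all proofs and examples we take $x_*=0$ and $F'(0)=I$}.

\section{Preliminary results}\label{sec:pre}

In this section we define the radius and collect the scalar estimates used later. Let $f:[0,R)\to\R$ be of class $C^1$ and satisfy
\begin{itemize}
\item[{\bf h1.}] $f(0)=0$ and $f'(0)=-1$;
\item[{\bf h2.}] $f'$ is strictly increasing.
\end{itemize}
The following condition is assumed only where stated:
\begin{itemize}
\item[{\bf hc.}] $f'$ is convex.
\end{itemize}
Under {\bf hc}, $f''$ denotes the left derivative of $f'$. It is positive and nondecreasing on $(0,R)$, and $df'(s)=f''(s)\,ds$.

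Let $\nu:=\sup\{t\in[0,R):f'(t)<0\}$. For $t\in(0,\nu)$ and $p\in\mathbb C$, put
\[
m(t):=\int_0^t df'(s)=1+f'(t)\in(0,1),\qquad
q_f(t):=\frac{\int_0^t s\,df'(s)}{t(1-m(t))},
\]
\[
J_t(p):=\int_0^t\Big|1-\frac st\,p\Big|\,df'(s).
\]
Here $tq_f(t)=|t-f(t)/f'(t)|$ is the usual bound for the Newton error. The function $J_t$ is Lipschitz with constant $m(t)$, and $J_t(0)=m(t)$. For fixed $|p|$, it is nondecreasing in $|\arg p|\in[0,\pi]$.

\begin{definition}\label{def:adm}
Let $\theta\in[0,1)$ and $\phi\in[0,\pi]$. A pair $(w,\zeta)\in\mathbb C^2$ is $(\theta,\phi)$-admissible if $w=e^{i\alpha}$ with $0\le\alpha\le\phi$, $\operatorname{Im}\zeta\ge0$, and
\begin{align}
\ip{w-\zeta}{w}&\le\theta|1-\zeta|^2,\label{eq:a1}\\
\ip{w-\zeta}{w-1}&\le\theta|1-\zeta|^2.\label{eq:a2}
\end{align}
Since \eqref{eq:a1} forces $\zeta\ne0$, we may set
\begin{align*}
\Gamma_{\theta,\phi}(t)&:=\sup\{J_t(1/\bar\zeta):(w,\zeta)\text{ is $(\theta,\phi)$-admissible}\},\\
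\rho(\theta,\phi)&:=\sup\{r\in(0,\nu):\Gamma_{\theta,\phi}(t)<1\text{ for all }t\in(0,r)\}.
\end{align*}
\end{definition}

The points $0$, $1$, $\zeta$ and $w$ stand for the solution, the current iterate, its Newton point and a next iterate that makes no progress. Clearly $\Gamma_{\theta,\phi}$ is nondecreasing in $\theta$ and in $\phi$. With $p=1/\bar\zeta$, division by $|\zeta|^2$ turns \eqref{eq:a1} into
\begin{equation}\label{eq:a1p}
|p|^2-\ip pw\le\theta|1-p|^2,\quad\text{that is,}\quad
(1-\theta)|p|^2-\ip{p}{w-2\theta}\le\theta.
\end{equation}
For $\theta=0$ this describes the closed disc $\mathcal D_\alpha$ with diameter $[0,e^{i\alpha}]$, and the supremum reduces to one variable.

\begin{proposition}\label{pr:zero}
Let $t\in(0,\nu)$, and put $p_\psi:=\cos\psi\,e^{i(\phi+\psi)}$ for $0\le\psi\le\min\{\pi/2,\pi-\phi\}$. Then
\[
\Gamma_{0,\phi}(t)=\max_{0\le\alpha\le\phi}\,\max_{p\in\mathcal D_\alpha}J_t(p)
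=\max_{p\in\mathcal D_\phi}J_t(p)=\max_\psi J_t(p_\psi).
\]
\end{proposition}
\begin{proof}
Let $0\ne p\in\mathcal D_\alpha$ with $\alpha\le\phi$, and write $|p|=\cos\psi$ with $\psi\in[0,\pi/2)$. Then $\angle(p,e^{i\alpha})\le\psi$, so $|\arg p|\le\phi+\psi$. If $\phi+\psi\le\pi$, this gives $J_t(p)\le J_t(p_\psi)$. Otherwise $J_t(p)\le J_t(-\cos\psi)\le J_t(p_{\pi-\phi})$. As $p_\psi\in\mathcal D_\phi$ and $J_t$ is continuous, the three maxima agree. By \eqref{eq:a1p} they are at least $\Gamma_{0,\phi}(t)$.

Conversely, for $\psi<\pi/2$ in the stated range, take $w=e^{i\phi}$ and $\zeta=1/\bar p_\psi=w(1+i\tan\psi)$. Then $\operatorname{Im}\zeta\ge0$, and the left sides of \eqref{eq:a1} and \eqref{eq:a2} are $0$ and $-\tan\psi\sin\phi$. Thus $J_t(p_\psi)\le\Gamma_{0,\phi}(t)$. The value $\psi=\pi/2$ follows by continuity.
\end{proof}

\begin{proposition}\label{pr:est}
Let $c_\theta:=(1+3\theta)/(1-\theta)$. For $t\in(0,\nu)$ we have:
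\begin{itemize}
\item[a)] $m(t)\le\Gamma_{0,\phi}(t)\le\Gamma_{\theta,\phi}(t)\le c_\theta\Gamma_{0,\phi}(t)\le2c_\theta m(t)$, and hence $\rho(\theta,\phi)>0$;
\item[b)] $\Gamma_{0,\phi}(t)\le\max\{1,2\sin(\phi/2)\}\,\Gamma_{0,\pi/3}(t)$;
\item[c)] if $\lambda\in[0,1)$, $\lambda(1+\lambda)\ge2\theta$ and $(1+\lambda)q_f(t)+\lambda<1$, then $\Gamma_{\theta,\phi}(t)<1$;
\item[d)] under {\bf hc}, $\Gamma_{\theta,\phi}(t)/t$ is nondecreasing in $t$. Consequently $\Gamma_{\theta,\phi}>1$ on $(\rho(\theta,\phi),\nu)$, and $\rho(\theta,\phi)\ge\rho(0,\phi)/c_\theta$.
\end{itemize}
\end{proposition}
\begin{proof}
(a) The outer bounds hold because $\mathcal D_\phi$ contains $0$ and lies in the unit disc. Inequality \eqref{eq:a1p} describes the disc with center $p^0=(w-2\theta)/(2-2\theta)$ and radius
\[
\frac{\sqrt{1+4\theta(1-\cos\alpha)}}{2-2\theta}\le\frac{1+4\theta}{2-2\theta}.
\]
Since $|p^0-w/2|\le3\theta/(2-2\theta)$, its points are within distance $4\theta/(1-\theta)=c_\theta-1$ of $\mathcal D_\alpha$. Hence $\Gamma_{\theta,\phi}\le\Gamma_{0,\phi}+(c_\theta-1)m\le c_\theta\Gamma_{0,\phi}$.

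(b) We may assume $a:=\phi/2\in[\pi/6,\pi/2]$. The disc $\mathcal D_\phi$ is a translate of $\mathcal D_{\pi/3}$ by a vector of length $\sin(a-\pi/6)$. As in (a), $\Gamma_{0,\phi}\le(1+\sin(a-\pi/6))\Gamma_{0,\pi/3}$. The function $2\sin a-\sin(a-\pi/6)=(2-\sqrt3/2)\sin a+\frac12\cos a$ is concave on $[\pi/6,\pi/2]$ and is at least $1$ at both ends. This proves (b).

(c) By \eqref{eq:a1p}, $|p|^2-|p|\le\theta(1+|p|)^2$. For $|p|\ge1$ and $\ell=(|p|-1)/(|p|+1)$, this reads $\ell(1+\ell)\le2\theta$. So in all cases $|p|\le(1+\lambda)/(1-\lambda)$. Now use $J_t(p)\le m(t)+(1-m(t))q_f(t)|p|$.

(d) For each $p$, the quantity $J_t(p)/t=\int_0^1|1-\sigma p|f''(t\sigma)\,d\sigma$ is nondecreasing in $t$. Thus so is $\Gamma_{\theta,\phi}(t)/t$, and $\Gamma_{\theta,\phi}$ is strictly increasing, which gives the second assertion. If $c_\theta t<\rho(0,\phi)$, then $\Gamma_{\theta,\phi}(t)\le c_\theta\Gamma_{0,\phi}(t)\le\Gamma_{0,\phi}(c_\theta t)<1$.
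\end{proof}

\begin{remark}
The radius of \cite{GM} is defined by $(1+\lambda)q_f(t)+\lambda<1$ with $\lambda^2=2\theta$, so by (c) it never exceeds $\rho(\theta,\phi)$. Moreover, $\Gamma_{0,\pi}(t)=J_t(-1)<1$ exactly when $q_f(t)<1$. Thus $\rho(0,\pi)$ is the unconstrained radius of \cite{F11}.
\end{remark}

\section{The method and its convergence analysis}\label{sec:conv}

We first recall the method, separating its stopping test from its inner procedure. We then prove a convergence theorem that uses only the test.

\subsection{The Newton-CondG method}

Write $N_F(x):=x-F'(x)^{-1}F(x)$. The method of \cite{GM}, whose inner procedure also appears in \cite{LZ}, is the following.

\medskip\hrule\medskip
\noindent{\bf Newton-CondG method.} Given $x_0\in C$ and $\{\theta_k\}\subset[0,\infty)$, set for $k=0,1,\dots$
\[
y_k=N_F(x_k),\qquad x_{k+1}=\CondG(y_k,x_k,\theta_k\|y_k-x_k\|^2).
\]
{\bf Procedure} $\CondG(y,x,\varepsilon)$. Set $z_1=x$ and repeat for $j=1,2,\dots$:
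\begin{description}
\item[P1.] Find $u_j\in C$ attaining $G_j:=\max_{u\in C}\ip{z_j-y}{z_j-u}$.
\item[P2.] If $G_j\le\varepsilon$, return $z_j$. Otherwise set
\[
\gamma_j=\min\{1,G_j/\|u_j-z_j\|^2\},\qquad z_{j+1}=z_j+\gamma_j(u_j-z_j).
\]
\end{description}
\hrule\medskip

The procedure terminates when $\varepsilon>0$ (see Lemma~\ref{lem:fw}). When $\varepsilon=0$, we take its value to be the orthogonal projection of $y$ onto $C$. If $F(x_k)=0$, the sequence is constant from then on.

The points accepted by the stopping test are the feasible inexact projections of \cite{OF,OFS}:
\begin{equation}\label{eq:test}
P_C(y,x,\theta):=\{z\in C:\ip{z-y}{z-u}\le\theta\|x-y\|^2\text{ for all }u\in C\}.
\end{equation}
A \emph{$\theta$-run} is any sequence with $x_0\in C$ and $x_{k+1}\in P_C(N_F(x_k),x_k,\theta)$. Newton-CondG with $\{\theta_k\}\subset[0,\theta]$ generates a $\theta$-run. A $0$-run is Newton's method with exact projections.

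\subsection{Convergence in terms of the aperture}

Let $\kappa:=\sup\{t\in[0,R):B(x_*,t)\subset\Omega\}$. We use the majorant condition of \cite{GM}:
\begin{itemize}
\item[{\bf A1.}] $f$ satisfies {\bf h1} and {\bf h2}, and for all $x\in B(x_*,\kappa)$ and $\tau\in[0,1]$,
\[
\big\|F'(x_*)^{-1}[F'(x)-F'(x_*+\tau(x-x_*))]\big\|\le f'(\|x-x_*\|)-f'(\tau\|x-x_*\|).
\]
\end{itemize}
If $C$ contains a point at distance $t>0$ from $x_*$, put
\[
\phi_C(t):=\max\{\angle(x-x_*,z-x_*):x,z\in C,\ \|x-x_*\|=\|z-x_*\|=t\}.
\]
The aperture of $C$ is $\sup_t\phi_C(t)$. Our first lemma locates the Newton point.

\begin{lemma}\label{lem:loc}
Assume {\bf A1}. Let $x=x_*+tv$ with $\|v\|=1$ and $0<t<\min\{\kappa,\nu\}$. Then $F'(x)$ is nonsingular, and $y=N_F(x)$ satisfies
\begin{equation}\label{eq:loc}
\|y-x_*\|\le\int_0^t\|x_*+sv-y\|\,df'(s).
\end{equation}
In particular, $\|y-x_*\|\le tq_f(t)$.
\end{lemma}
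\begin{proof}
Let $H(s)=F'(sv)$. By {\bf A1}, $\|H(s')-H(s)\|\le f'(s')-f'(s)$ for $0\le s\le s'\le t$. In particular $\|F'(x)-I\|\le m(t)<1$. For any $y\in\R^n$, integration by parts in the Riemann--Stieltjes integral gives
\[
\int_0^t dH(s)\,(sv-y)=F'(x)(x-y)+y-F(x).
\]
Therefore
\begin{equation}\label{eq:iff}
y=N_F(x)\quad\Longleftrightarrow\quad y=\int_0^t dH(s)\,(sv-y).
\end{equation}
Bounding the Riemann--Stieltjes sums yields \eqref{eq:loc}. The last assertion follows from $\|sv-y\|\le s+\|y\|$.
\end{proof}

\begin{lemma}\label{lem:step}
Assume {\bf A1}, and let $\theta\in[0,1)$. Let $x\in C$ and $t=\|x-x_*\|$ satisfy $0<t<\min\{\kappa,\nu\}$ and $\Gamma_{\theta,\phi_C(t)}(t)<1$. Then $\|z-x_*\|<t$ for every $z\in P_C(N_F(x),x,\theta)$.
\end{lemma}
\begin{proof}
Suppose that $x=tv$ and $z=\ell t\tilde v$, with unit vectors $v,\tilde v$ and $\ell\ge1$. By convexity $t\tilde v\in C$, so $\alpha:=\angle(v,\tilde v)\le\phi_C(t)$. Write $y=N_F(x)=t(av+y^\perp)$ with $y^\perp\perp v$, and put $\zeta=a+i\|y^\perp\|$ and $w=e^{i\alpha}$. Then $\|sv-y\|=|s-t\zeta|$ for real $s$, and $\ip{y}{\tilde v}\le t\ip\zeta w$. Taking $u=0$ and $u=x$ in \eqref{eq:test}, we obtain
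\begin{equation}\label{eq:ell}
\ell^2-\ell\ip\zeta w\le\theta|1-\zeta|^2,\qquad
\ell^2-\ell\ip\zeta w-\ell\cos\alpha+a\le\theta|1-\zeta|^2.
\end{equation}
The first inequality gives $\zeta\ne0$, and then \eqref{eq:loc} says that $J_t(1/\bar\zeta)\ge1$.

If $\ip\zeta w\ge1$, then $1/\bar\zeta\in\mathcal D_\alpha$, so $\Gamma_{0,\phi_C(t)}(t)\ge1$ by Proposition~\ref{pr:zero}. If $\ip\zeta w<1$, both left sides in \eqref{eq:ell} increase with $\ell\ge1$. The inequalities then hold at $\ell=1$, which means that $(w,\zeta)$ is $(\theta,\phi_C(t))$-admissible. In either case $\Gamma_{\theta,\phi_C(t)}(t)\ge1$, a contradiction.
\end{proof}

\begin{theorem}\label{th:conv}
Assume {\bf A1}, and let $\theta\in[0,1)$ and $x_0\in C$. Suppose that one of the following holds:
\begin{itemize}
\item[a)] $C$ has aperture at most $\phi$, and $\|x_0-x_*\|<\min\{\kappa,\rho(\theta,\phi)\}$;
\item[b)] {\bf hc} holds, and $\operatorname{diam}C<\min\{\kappa,\rho(0,\pi/3)/c_\theta\}$.
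\end{itemize}
Then every $\theta$-run from $x_0$ is well defined and converges to $x_*$, and $\|x_k-x_*\|$ decreases strictly while it is positive. In particular, this applies to Newton-CondG with $\{\theta_k\}\subset[0,\theta]$.
\end{theorem}
\begin{proof}
In both cases $\|x_0\|<\min\{\kappa,\nu\}$. We claim that $\Gamma_{\theta,\phi_C(t)}(t)<1$ for $0<t\le\|x_0\|$. In case (a) this follows from the definition of $\rho$. In case (b), let $D=\operatorname{diam}C$. Then $t\le D$ and $2t\sin(\phi_C(t)/2)\le D$, so parts (a), (b) and (d) of Proposition~\ref{pr:est} give
\[
\Gamma_{\theta,\phi_C(t)}(t)\le\frac{c_\theta D}{t}\,\Gamma_{0,\pi/3}(t)\le\Gamma_{0,\pi/3}(c_\theta D)<1.
\]
By Lemmas~\ref{lem:loc} and~\ref{lem:step}, the run is well defined and $\|x_k\|$ decreases to some $t_\infty\ge0$. Suppose $t_\infty>0$, and let $(x,z)$ be a cluster point of $(x_k,x_{k+1})$. Then $\|x\|=\|z\|=t_\infty$, and $z\in P_C(N_F(x),x,\theta)$ by continuity. This contradicts Lemma~\ref{lem:step}.
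\end{proof}

\section{Optimality of the convergence radius}\label{sec:opt}

In this section we construct periodic runs at every distance between $\rho$ and $\nu$. We need a converse of Lemma~\ref{lem:loc} on two rays at once. Although {\bf A1} compares Jacobians only along rays, it does restrict how fast $F$ varies from one ray to another. Condition \eqref{eq:angle} below leaves enough room to pass between the two rays.

Let $\mathcal F_n$ be the class of $C^\infty$ maps $F:\R^n\to\R^n$ with $F(0)=0$ and $F'(0)=I$ that satisfy {\bf A1} with $x_*=0$ and $\kappa=R$.

\begin{lemma}\label{lem:build}
Assume {\bf hc}, and let $n\ge2$ and $0<t<\nu$. Let $v\ne\tilde v$ be unit vectors, let $Q$ be the orthogonal reflection exchanging them, and put $\beta:=\min\{\angle(v,\tilde v),\pi/2\}$. Let $y\notin\{sv:0\le s\le t\}$ and $e(s):=(sv-y)/\|sv-y\|$. Suppose that
\begin{gather}
\|y\|<\int_0^t\|sv-y\|\,df'(s),\label{eq:slack}\\
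|\ip{e(s)}{v}|\le\sin\beta\qquad(0\le s\le t).\label{eq:angle}
\end{gather}
Then there is $F\in\mathcal F_n$ with $N_F(tv)=y$ and $N_F(t\tilde v)=Qy$.
\end{lemma}
\begin{proof}
\emph{Radial factors.} The monotone function $f''$ can be approximated from below in $L^1(0,t)$ by nonnegative smooth functions with compact support in $(0,t)$. By \eqref{eq:slack}, there is such a function $a$, with $0\le a\le f''$, for which
\[
\eta:=\|y\|\Big/\int_0^t\|sv-y\|\,a(s)\,ds<1.
\]
Fix $\delta>0$ with $\eta(1+2\delta)\le1$. Take a unit vector $v^\perp\perp v$ with $y\in\operatorname{span}\{v,v^\perp\}$, and write $e=e_1v+e_2v^\perp$. Extend $ae_1$ and $ae_2$ by zero to $[0,\infty)$, and define $h_1,h_2$ by
\[
h_1''=ae_1,\qquad h_2'=ae_2,\qquad h_1(0)=h_1'(0)=h_2(0)=0.
\]
By \eqref{eq:angle} and the monotonicity of $f''$, for $0<s<R$ we have
\begin{equation}\label{eq:h1}
|h_1''(s)|\le f''(s)\sin\beta,\qquad
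|(h_1/s)'|=\frac1{s^2}\Big|\int_0^s\tau h_1''(\tau)\,d\tau\Big|\le\frac12f''(s)\sin\beta.
\end{equation}

\emph{Angular factors.} For a unit vector $\omega$, let $\vartheta=\angle(\omega,v)$, and let $\nabla_S$ denote the gradient on the unit sphere. Away from $\pm v$, the function $\vartheta$ is smooth and $\|\nabla_S\vartheta\|=1$. For small $\vartheta_0>0$ there is a smooth $\sigma:[0,\pi]\to[0,\beta]$ with
\[
\sigma=\beta\text{ on }[0,\vartheta_0],\qquad \sigma=0\text{ on }[\beta/2-\vartheta_0,\pi],\qquad|\sigma'|\le2(1+\delta).
\]
The function $(sh_2)''=2h_2'+sh_2''$ is bounded and vanishes outside the support of $a$, and on that support $f''$ is bounded away from zero. So we can fix $\vartheta_1\in(0,\vartheta_0)$ with $\vartheta_1|(sh_2)''|\le\delta f''$ on $(0,R)$. Since $\int_0^{\vartheta_1}d\vartheta/\vartheta=\infty$, there is a smooth $b:[0,\pi]\to[0,1]$ that equals $1$ near $0$, vanishes on $[\vartheta_1,\pi]$, and satisfies $\vartheta|b'(\vartheta)|\le\delta$. Define smooth functions on the sphere by
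\[
\chi(\omega)=\frac{\sin\sigma(\vartheta)}{\sin\beta},\qquad \xi(\omega)=\ip{\omega}{v^\perp}\,b(\vartheta).
\]
As $|\ip\omega{v^\perp}|\le\vartheta$, we have $|\xi|\le\vartheta_1$ and $\|\nabla_S\xi\|\le1+\delta$. Also $\xi(v)=0$ and $\nabla_S\xi(v)=v^\perp$.

\emph{A scalar function.} Put $g(s\omega)=h_1(s)\chi(\omega)+sh_2(s)\xi(\omega)$. This function vanishes near the origin and is smooth on $\R^n$. Differentiation in polar coordinates gives
\[
\partial_s\big[\nabla g(s\omega)\big]=\big(h_1''\chi+(sh_2)''\xi\big)\omega+(h_1/s)'\,\nabla_S\chi+h_2'\,\nabla_S\xi,
\]
where both spherical gradients are orthogonal to $\omega$. Let $0<s<R$. If $\vartheta\le\vartheta_0$, then $\chi=1$ and $\nabla_S\chi=0$, so the norm of this vector is at most
\[
a\sqrt{e_1^2+(1+\delta)^2e_2^2}+\delta f''\le(1+2\delta)f''.
\]
If $\vartheta\ge\vartheta_0$, then $\xi$ and $\nabla_S\xi$ vanish, and by \eqref{eq:h1} the norm is at most
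\[
f''\sqrt{\sin^2\sigma+(1+\delta)^2\cos^2\sigma}\le(1+\delta)f''.
\]
At $\omega=v$ the vector equals $a(s)e(s)$.

\emph{The map.} With $\hat y=y/\|y\|$, define
\[
F(x)=x+\eta\,g(x)\,\hat y+\eta\,g(Qx)\,Q\hat y.
\]
The two perturbations are supported in the cones of half-angle $\beta/2-\vartheta_0$ about $v$ and $\tilde v$, which meet only at the origin. Hence on every ray $\|\partial_sF'(s\omega)\|\le\eta(1+2\delta)f''(s)\le f''(s)$. Integration in $s$ gives {\bf A1}, so $F\in\mathcal F_n$. On the ray through $v$,
\[
\int_0^t\partial_sF'(sv)\,(sv-y)\,ds=\eta\,\hat y\int_0^t a(s)\ip{e(s)}{sv-y}\,ds=y.
\]
Thus $N_F(tv)=y$ by \eqref{eq:iff}. Finally $F\circ Q=Q\circ F$, so $N_F(t\tilde v)=Qy$.
\end{proof}

We now treat exact projections. The point of the next proof is that \eqref{eq:angle} holds automatically for the relevant Newton points, however narrow the cone is.

\begin{theorem}\label{th:cone}
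Assume {\bf hc}. Let $n\ge2$, let $\mathcal K\subset\R^n$ be a closed convex cone whose maximal angle is $\phi>0$, and let $\rho(0,\phi)<t<\nu$. Then there are $F\in\mathcal F_n$ and $x,z\in\mathcal K$, with $\|x\|=\|z\|=t$ and $\angle(x,z)=\phi$, such that:
\begin{itemize}
\item[a)] for every compact convex $C$ with $\{0,x,z\}\subset C\subset\mathcal K$, Newton's method with exact projections started at $x$ generates $x,z,x,z,\dots$;
\item[b)] for $C=\operatorname{conv}\{0,x,z\}$ and every $\{\theta_k\}\subset[0,\infty)$, the Newton-CondG iterates started at $x$ remain in $\{x,z\}$.
\end{itemize}
\end{theorem}
\begin{proof}
By Propositions~\ref{pr:zero} and~\ref{pr:est}(d), there is $\psi$ with $J_t(p_\psi)>1$. Since $J_t(0)<1$, we have $\psi<\pi/2$. Choose unit vectors $v,\tilde v\in\mathcal K$ with $\angle(v,\tilde v)=\phi$. If $\phi<\pi$, let $d=(\cos\phi\,\tilde v-v)/\sin\phi$, which is a unit vector orthogonal to $\tilde v$. If $\phi=\pi$, then $\psi=0$, and we let $d=0$. Put
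\[
x=tv,\qquad z=t\tilde v,\qquad y=z+t\tan\psi\;d.
\]
Identify a plane containing $v$ and $\tilde v$ with $\mathbb C$, so that $v=1$ and $\tilde v=e^{i\phi}$. Then $y=t/\bar p_\psi$, and \eqref{eq:slack} is the inequality $J_t(p_\psi)>1$. Moreover,
\begin{equation}\label{eq:neg}
\ip{sv-y}{\tilde v}=s\cos\phi-t<0\qquad(0\le s\le t),
\end{equation}
so $y$ is not on the segment from $0$ to $x$.

Condition \eqref{eq:angle} is trivial if $\phi\ge\pi/2$, so let $\phi<\pi/2$. By \eqref{eq:neg}, $\angle(e(s),\tilde v)\ge\pi/2$. Hence $\angle(e(s),v)\ge\pi/2-\phi$, that is, $\ip{e(s)}v\le\sin\phi$. On the other hand, $\ip{e(s)}v$ is the derivative of the convex function $s\mapsto\|sv-y\|$, so it is at least $\ip{e(0)}v=-\cos(\phi+\psi)$. It remains to show that $\cos(\phi+\psi)\le\sin\phi$, and we may assume that this cosine is positive. Since $J_t(p_\psi)>1>m(t)$, we have $|1-\tau p_\psi|>1$ for some $\tau\in(0,1]$. Squaring gives the first inequality in
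\[
2\cos(\phi+\psi)<\cos\psi=\cos(\phi+\psi)\cos\phi+\sin(\phi+\psi)\sin\phi\le\cos(\phi+\psi)+\sin\phi.
\]
This proves \eqref{eq:angle}. Lemma~\ref{lem:build} now provides $F\in\mathcal F_n$ with $N_F(x)=y$ and $N_F(z)=Qy$.

(a) We use the optimality condition for pairs of maximal angle (cf.\ \cite{IS}). For $u\in\mathcal K$ and $\tau\ge0$ we have $\ip v{\tilde v+\tau u}\ge\cos\phi\,\|\tilde v+\tau u\|$, with equality at $\tau=0$. Differentiating there gives $\ip vu\ge\cos\phi\ip{\tilde v}u$, so $\ip du\le0$. Thus $\ip{y-z}{u-z}\le0$ for all $u\in\mathcal K$, and $z$ is the projection of $y$ onto $C$. Exchanging $v$ and $\tilde v$ shows that $x$ is the projection of $Qy$.

(b) By \eqref{eq:neg} and the proof of (a),
\[
\ip{x-y}{z}<0,\qquad\ip{x-y}{x-z}=\|x-z\|^2+\ip{z-y}{x-z}\ge\|x-z\|^2.
\]
So $z$ is the unique minimizer of $\ip{x-y}{\cdot}$ on $C$. In $\CondG(y,x,\varepsilon)$ we therefore have $u_1=z$ and $G_1\ge\|x-z\|^2$. Either the procedure returns $x$ at once, or $\gamma_1=1$, $z_2=z$ and $G_2=0$, and it returns $z$. The step from $z$ is symmetric.
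\end{proof}

For $\phi=\pi/3$, the set in (b) is an equilateral triangle of diameter $t$. Thus, if $\rho(0,\pi/3)<\nu$, convergence from every feasible point can fail on sets with diameter arbitrarily close to $\rho(0,\pi/3)$. The bound in Theorem~\ref{th:conv}(b) is then sharp at $\theta=0$, and sharp up to the factor $c_\theta=1+O(\theta)$ in general.

For positive tolerances we have the following result.

\begin{theorem}\label{th:test}
Assume {\bf hc}, and let $\theta\in[0,1)$, $\phi\in[\pi/2,\pi]$ and $\rho(\theta,\phi)<t<\nu$. Then there are $F\in\mathcal F_2$ and distinct points $x,z$ of norm $t$ such that $C=\operatorname{conv}\{0,x,z\}$ has aperture at most $\phi$, and $x,z,x,z,\dots$ is a $\theta$-run on $C$.
\end{theorem}
\begin{proof}
By Proposition~\ref{pr:est}(d), there is an admissible pair $(w,\zeta)$, with $w=e^{i\alpha}$, such that $J_t(1/\bar\zeta)>1$. We first arrange that $\operatorname{Re}\zeta\le0$ and $\alpha\ge\pi/2$. Observe that \eqref{eq:a1} implies \eqref{eq:a2} when $w=i$ and $\operatorname{Re}\zeta\le0$, because the left side of \eqref{eq:a2} is then that of \eqref{eq:a1} plus $\operatorname{Re}\zeta$.

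If $\operatorname{Re}\zeta>0$, replace the pair by $(i,i|\zeta|)$. This does not decrease $J_t(1/\bar\zeta)$, and the new pair is admissible because
\[
1-|\zeta|\le1-\ip\zeta w\le\theta|1-\zeta|^2\le\theta(1+|\zeta|^2).
\]
If $\operatorname{Re}\zeta\le0$ and $\alpha<\pi/2$, replace $w$ by $i$. The pair remains admissible because $\ip\zeta w\le\operatorname{Im}\zeta=\ip\zeta i$.

Now apply Lemma~\ref{lem:build} with $v=1$, $\tilde v=w$ and $y=t\zeta$. Its hypotheses hold since $\zeta\notin[0,1]$, $J_t(1/\bar\zeta)>1$ and $\beta=\pi/2$. Let $x=t$ and $z=tw$. The inequality in \eqref{eq:test} is affine in $u$. It holds at $u=0$ by \eqref{eq:a1}, at $u=x$ by \eqref{eq:a2}, and trivially at $u=z$. Hence $z\in P_C(N_F(x),x,\theta)$. Applying $Q$, which preserves $C$, gives $x\in P_C(N_F(z),z,\theta)$.
\end{proof}

\begin{remark}
The ranges of $t$ in these two theorems are nonempty whenever $f'$ has a zero. Indeed, for $\phi>0$ the disc $\mathcal D_\phi$ contains a point $p$ with $\operatorname{Re}p<0$, and then $\lim_{t\uparrow\nu}J_t(p)>1+f'(\nu)=1$. Hence $\rho(\theta,\phi)\le\rho(0,\phi)<\nu$. Together with Theorem~\ref{th:conv}, this proves statements (i)--(iii) of the introduction.
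\end{remark}

\section{Results under a radial Lipschitz condition}\label{sec:lip}

In this section we assume that, for some $K>0$, all $x\in B(x_*,\kappa)$ and all $\tau\in[0,1]$,
\begin{equation}\label{eq:lip}
\big\|F'(x_*)^{-1}[F'(x)-F'(x_*+\tau(x-x_*))]\big\|\le K(1-\tau)\|x-x_*\|.
\end{equation}
This is the H\"older-like condition of \cite{GM} with exponent one. It is {\bf A1} for $f(t)=Kt^2/2-t$ and $R=\infty$. Here {\bf hc} holds, $\nu=1/K$ and $q_f(t)=Kt/(2-2Kt)$.

\begin{proposition}\label{pr:lip}
For this majorant,
\begin{equation}\label{eq:explicit}
\frac1{K\rho(0,\phi)}=\max_{0\le\psi\le\min\{\frac\pi2,\pi-\phi\}}\int_0^1\sqrt{1-2s\cos\psi\cos(\phi+\psi)+s^2\cos^2\psi}\;ds,
\end{equation}
and $2/3<K\rho(0,\phi)<1$ for $0<\phi<\pi$. For $\phi\ge\pi/2$,
\begin{equation}\label{eq:five}
\lim_{\theta\uparrow1}\frac{K\rho(\theta,\phi)}{1-\theta}=\frac2{\sqrt5}.
\end{equation}
\end{proposition}
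\begin{proof}
We have $J_t(p)=KtM(p)$ with $M(p)=\int_0^1|1-sp|\,ds$. So $1/(K\rho(\theta,\phi))$ is the supremum of $M(p)$ over $p=1/\bar\zeta$ from admissible pairs, and \eqref{eq:explicit} follows from Proposition~\ref{pr:zero}. We have $M(p)>1$ if $\operatorname{Re}p<0$, and $M(p)<3/2$ if $|p|\le1$ and $p\ne-1$. This gives the strict bounds.

Since $\big|M(p)-|p|/2\big|\le1$, for \eqref{eq:five} it suffices to show that $(1-\theta)\sup|p|\to\sqrt5$. The choice $w=i$, $p=(i-2\theta)/(1-\theta)$ satisfies \eqref{eq:a1p}, and it satisfies \eqref{eq:a2} because $\operatorname{Re}p\le0$. So the lower limit is at least $\sqrt5$. Conversely, consider admissible pairs with $\theta\to1$ and $|p|\to\infty$. Then $\zeta\to0$, and \eqref{eq:a2} gives $\cos\alpha\ge-o(1)$. By \eqref{eq:a1p},
\[
(1-\theta)|p|\le\sqrt{1+4\theta^2-4\theta\cos\alpha}+\frac\theta{|p|}\le\sqrt5+o(1).\qedhere
\]
\end{proof}

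Table~\ref{tab} gives rounded values obtained from \eqref{eq:explicit} by quadrature; no proof depends on them. The value at $\pi/2$ applies at a vertex of a box, and the value at $\pi/3$ is the diameter threshold. For the tolerance $\theta=10^{-5}$ used in the experiments of \cite{GM}, the factor $c_\theta$ is less than $1.00005$.

\begin{table}[h]
\centering
\caption{The radius for exact projections under \eqref{eq:lip}}\label{tab}
\vspace{2mm}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
$\phi$ & $\pi/6$ & $\pi/3$ & $\pi/2$ & $2\pi/3$ & $\pi$\\
\hline
$K\rho(0,\phi)$ & $0.954$ & $0.862$ & $0.776$ & $0.714$ & $2/3$\\
\hline
\end{tabular}
\end{table}

By Theorem~\ref{th:test}, no argument based only on \eqref{eq:test} can improve on \eqref{eq:five}. We now show that the CondG procedure does improve on it. The additional information comes from summing the standard decrease estimate for Frank--Wolfe steps.

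\begin{lemma}\label{lem:fw}
For $\varepsilon>0$ and $x\in C$, the procedure $\CondG(y,x,\varepsilon)$ terminates. Its output has the form $z=x+\Lambda(u-x)$, with $u\in C$ and
\[
0\le\Lambda\le\big(\|x-y\|^2-\|z-y\|^2\big)/\varepsilon.
\]
\end{lemma}
\begin{proof}
At each step that is taken, $G_j>\varepsilon$ and
\[
\|z_j-y\|^2-\|z_{j+1}-y\|^2=2\gamma_jG_j-\gamma_j^2\|u_j-z_j\|^2\ge\gamma_jG_j\ge\gamma_j\varepsilon.
\]
Since $\gamma_j\ge\min\{1,\varepsilon/(\operatorname{diam}C)^2\}$, there are finitely many steps. The output is a convex combination of $x$ and the points $u_j$, in which the latter have total weight $\Lambda=1-\prod_j(1-\gamma_j)\le\sum_j\gamma_j$. Summing the displayed inequalities completes the proof.
\end{proof}

\begin{theorem}\label{th:fw}
Let $\theta=1-\delta$ with $0<\delta<1/100$, and put $q:=\delta(1-10\sqrt\delta)$.
\begin{itemize}
\item[a)] Assume \eqref{eq:lip}, and let $\bar r:=\min\{\kappa,2q/((1+2q)K)\}$. If $\{\theta_k\}\subset[0,\theta]$, $x_0\in C$ and $\|x_0-x_*\|<\bar r/(1+\delta)$, then the Newton-CondG sequence is well defined and converges to $x_*$.
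\item[b)] Let $F(x)=x-Kx^2/2$ on $\R$, $x_0=2\delta/((1+\delta)K)$ and $C=[0,x_0]$. Then \eqref{eq:lip} holds with $x_*=0$, and Newton-CondG with $\theta_k\equiv\theta$ stays at $x_0$.
\end{itemize}
\end{theorem}
\begin{proof}
(a) Let $t_k=\|x_k\|$ and $\varepsilon_k=\theta_k\|x_k-y_k\|^2$. As long as $t_k<\bar r$, Lemma~\ref{lem:loc} gives $\|y_k\|\le qt_k\le\delta t_k$. Hence $\varepsilon_k\le(1-\delta)(1+\delta)^2t_k^2\le(1+\delta)t_k^2$. The stopping test with $u=0$ reads
\begin{equation}\label{eq:basic}
t_{k+1}^2\le\ip{y_k}{x_{k+1}}+\varepsilon_k.
\end{equation}
Thus $t_{k+1}^2\le\delta t_kt_{k+1}+(1+\delta)t_k^2$, which gives
\begin{equation}\label{eq:growth}
t_{k+1}\le(1+\delta)t_k.
\end{equation}

Put $\mu=\sqrt{1-\delta^{3/2}}$. We claim that, if $k\ge1$ and $t_{k-1},t_k<\bar r$, then
\begin{equation}\label{eq:claim}
t_{k-1}\le2t_k\quad\Longrightarrow\quad t_{k+1}\le\mu t_k.
\end{equation}
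The case $t_k=0$ is trivial, so rescale lengths to make $t_k=1$. Since $1-\delta\le\mu$, we may assume $t_{k+1}\ge1-\delta$. Then \eqref{eq:basic} gives $\varepsilon_k\ge(1-\delta)(1-2\delta)\ge0.97$, while
\[
\|x_k-y_k\|^2-\|x_{k+1}-y_k\|^2\le(1+\delta)^2-(1-2\delta)^2\le6\delta.
\]
By Lemma~\ref{lem:fw}, $x_k-x_{k+1}=\Lambda(x_k-u)$ with $u\in C$ and $0\le\Lambda\le6.2\,\delta$. We now apply to this $u$ the stopping test of the \emph{previous} iteration. Since $\varepsilon_{k-1}\le4(1+\delta)\le4.04$, it gives
\[
\ip{x_k-y_{k-1}}{x_k-x_{k+1}}\le\Lambda\varepsilon_{k-1}\le25.1\,\delta.
\]
As $\|y_{k-1}\|\le2\delta$ and $\|x_k-x_{k+1}\|\le2.01$, we obtain $\ip{x_k}{x_k-x_{k+1}}\le30\delta$. Together with \eqref{eq:growth}, this yields
\[
\|x_{k+1}-x_k\|^2=t_{k+1}^2-1+2\ip{x_k}{x_k-x_{k+1}}\le64\delta.
\]
Returning to \eqref{eq:basic} with $\varepsilon_k\le\theta\|x_k-y_k\|^2$, we conclude that
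\begin{align*}
t_{k+1}^2&\le\theta+(1-2\theta)\ip{y_k}{x_k}+\ip{y_k}{x_{k+1}-x_k}+\theta\|y_k\|^2\\
&\le1-\delta+q+8\delta^{3/2}+\delta^2\le1-\delta^{3/2}.
\end{align*}
This proves \eqref{eq:claim}.

Let $V_k=\max\{t_k,\frac23t_{k-1}\}$. By \eqref{eq:growth}, $V_1\le(1+\delta)t_0<\bar r$. Suppose that $k\ge1$ and $t_0,\dots,t_k<\bar r$. If $t_{k-1}\le2t_k$, then $t_{k+1}\le\mu V_k$ by \eqref{eq:claim}. Otherwise \eqref{eq:growth} gives $t_{k+1}\le0.505\,t_{k-1}\le0.76\,V_k\le\mu V_k$. Also $\frac23t_k\le\mu V_k$, so $V_{k+1}\le\mu V_k$. By induction, all iterates stay in $B(0,\bar r)$ and $t_k\le\mu^{k-1}V_1\to0$.

(b) Condition \eqref{eq:lip} holds because $F'(x)=1-Kx$. A direct computation gives $y_0=-\delta x_0/\theta$, so $x_0-y_0=x_0/\theta$. Hence $G_1=x_0^2/\theta=\theta|x_0-y_0|^2$, and the procedure returns $x_0$.
\end{proof}

\begin{corollary}\label{cor:sep}
Let $r_{\rm CG}(\theta)$ be the supremum of the radii within which Newton-CondG converges to $x_*$ for all dimensions, all $C$, all $F$ satisfying \eqref{eq:lip} with $\kappa=\infty$, and all $\{\theta_k\}\subset[0,\theta]$. Then, as $\theta\uparrow1$,
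\[
r_{\rm CG}(\theta)=\frac{2(1-\theta)}K\Big(1+O\big(\sqrt{1-\theta}\big)\Big),\qquad
\frac{r_{\rm CG}(\theta)}{\rho(\theta,\pi)}\to\sqrt5.
\]
\end{corollary}
\begin{proof}
Combine the two parts of Theorem~\ref{th:fw} with \eqref{eq:five}.
\end{proof}

\begin{remark}
Our optimality statements refer to the class defined by {\bf A1}, which is the hypothesis of \cite{GM}. For the present majorant, the maps of Lemma~\ref{lem:build} satisfy \eqref{eq:lip}, but their Jacobians need not be $K$-Lipschitz across rays. Likewise, Sections~\ref{sec:conv} and~\ref{sec:opt} apply to the Smale majorant $f(t)=t/(1-\gamma t)-2t$, but the examples are smooth and not analytic. For H\"older exponents below one, {\bf hc} fails. Theorem~\ref{th:conv}(a) still applies there, and we make no claim of optimality.
\end{remark}

\section*{Conclusion}

For majorants whose derivative is convex and has a zero, the optimal radius of Newton's method with exact projections onto a cone of positive aperture, with the solution at the vertex, depends on the cone only through its maximal angle. The value at the angle $\pi/3$ is the sharp diameter bound for convergence from every feasible point. For apertures of at least $\pi/2$ we also found the exact radius that the stopping test of \cite{GM} guarantees, and under the radial Lipschitz condition the CondG procedure exceeds it when $\theta$ is close to one.

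Two quantities remain undetermined. One is the optimal radius of $\theta$-runs when $\theta>0$ and $0<\phi<\pi/2$. The other is the optimal radius of Newton-CondG itself at a fixed $\theta\in(0,1)$ and aperture at most $\phi$, where $\phi>0$. For the majorants above, both lie between $\rho(\theta,\phi)$ and $\rho(0,\phi)$, and these bounds differ by a factor of at most $(1+3\theta)/(1-\theta)$.

\end{document}
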